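\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\centerline{\bf\Large Sharp bounds for the number of distinct eigenvalues}
\centerline{\bf\Large of a matrix with skew-Hermitian part of given rank}

\vskip 0.6cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

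\noindent{\bf\large Abstract}

X. Xu proved that $|\Lambda(A)|+d(A)\le(r+1)k$, where $|\Lambda(A)|$ counts the distinct eigenvalues of $A$, $d(A)$ is its defectivity, $r$ is the rank of its skew-Hermitian part, and $k$ counts the distinct eigenvalues of its Hermitian part. We replace $(r+1)k$ by $(r-1)k$ plus two explicit correction terms, and we show that the coefficient $r-1$ cannot be lowered for any nonderogatory similarity class. More precisely, let $r\ge2$ and $n\ge2r-2$. Every nonderogatory matrix of order $n$ is similar to one with skew-Hermitian part of rank $r$ and with $k\le\lceil n/(r-1)\rceil$ if $r$ is even, or $k\le\lceil(n+2)/(r-1)\rceil$ if $r$ is odd. Both numbers are best possible. The construction solves an inverse problem: for a nonderogatory class and a prescribed indefinite inertia of the skew-Hermitian part, we decide exactly which eigenvalues the Hermitian part can have, when its smallest and largest eigenvalues are left free.

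\vskip 0.2cm

\noindent{\bf Keywords:} Distinct eigenvalues; Defectivity; Hermitian part; Nonderogatory matrix; Inverse eigenvalue problem

\section{Introduction}

For $A\in\C^{n\times n}$, let $\Lambda(A)$ be the set of its eigenvalues and $f_A(z)=\det(zI-A)$. The \emph{defectivity} $d(A)$ is $n$ minus the number of Jordan blocks of $A$. Thus $|\Lambda(A)|+d(A)\le n$, with equality exactly when $A$ is nonderogatory. Farrell \cite{Fa} bounded the number of distinct eigenvalues after a perturbation of given rank. Xu \cite{Xu} sharpened the bound and applied it to the splitting of $A$ into $\cH(A)=\frac12(A+A^*)$ and $\cS(A)=\frac12(A-A^*)$. With $r=\rank\cS(A)$ and $k=|\Lambda(\cH(A))|$, his Corollary 4.4 states that
\begin{equation}\label{xu}
|\Lambda(A)|+d(A)\le(r+1)k,
\end{equation}
together with the same inequality for $iA$. Refinements for arbitrary perturbations were given by Wang and Wu \cite{WW} and by Moon and Park \cite{MP}. In the present setting, \cite[Theorem 2.4]{WW} gives
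\begin{equation}\label{ww}
|\Lambda(A)|+d(A)\le rk+|\Lambda(\cH(A))\cap\Lambda(A)|.
\end{equation}

The left side of these inequalities is a similarity invariant, while $r$ and $k$ are not. The room for improvement in a given similarity class is therefore measured by
\[
\kappa_r(A):=\min\{|\Lambda(\cH(A'))|:\ A'\text{ is similar to }A,\ \rank\cS(A')=r\}.
\]
For example, let $A$ be the nilpotent Jordan block of order $100$. Then \eqref{xu} gives $\kappa_3(A)\ge25$ and \eqref{ww} gives $\kappa_3(A)\ge33$. We shall see that $\kappa_3(A)=51$.

The gap arises because these bounds do not use the fact that the perturbation is skew-Hermitian. Let $\psi_A$ be the monic polynomial whose zeros are the nonreal eigenvalues of $A$, with their algebraic multiplicities, and put
\[
Z_r(A):=\{x\in\R:\ i^r\psi_A(x)\in\R\}.
\]
In Theorem \ref{bound} we prove that, for every $A$ with $r\ge1$,
\begin{equation}\label{new}
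|\Lambda(A)|+d(A)\le(r-1)k+|\Lambda(\cH(A))\cap\Lambda(A)|+|\Lambda(\cH(A))\cap Z_r(A)|.
\end{equation}
This implies \eqref{ww}. For instance, if $f_A=z^n+i$ and $r=2$, then \eqref{ww} allows $k=\lceil n/2\rceil$, whereas \eqref{new} forces $k=n$.

Most of the paper is a construction showing that the improvement stops here. For nonderogatory $A$ and indefinite $-i\cS$, Theorem \ref{inverse} shows that the conditions behind \eqref{new}, with their signs, are the only restrictions on the eigenvalues of the Hermitian part between the smallest and the largest. We deduce in Theorem \ref{worst} that, for $r\ge2$ and $n\ge2r-2$,
\begin{equation}\label{max}
\max_{A\in\C^{n\times n}\text{ nonderogatory}}\kappa_r(A)=
\begin{cases}\lceil n/(r-1)\rceil,& r\text{ even},\\ \lceil(n+2)/(r-1)\rceil,& r\text{ odd}.\end{cases}
\end{equation}
The worst case is also typical: for fixed $r\ge2$, a complex Gaussian matrix has expected $\kappa_r$ equal to $n/(r-1)+O(\sqrt{n\log n})$ (Corollary \ref{gauss}).

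Without a rank restriction, the spectra of $A$ and $\cH(A)$ are related by the majorization theorem of Amir-Mo\'ez and Horn \cite{AH} and Mirsky \cite{Mi}. The possible inertias of the Hermitian part within a similarity class are studied in \cite{SS}. The colleague matrix \cite{Go} shows that every nonderogatory class contains a Hermitian matrix plus a matrix of rank one, hence a matrix with $r\le2$; see \cite{DPRV} for this structure. We are not aware of an earlier determination of the multiplicities of $\cH(A)$ under a rank constraint. Our construction perturbs a nilpotent matrix and rescales, an idea taken from the nilpotent-Jacobian method for spectrally arbitrary patterns \cite{DJOV}. It also uses the Helton--Vinnikov theorem and the observability test from pole placement.

\section{Preliminaries}

Throughout, $A=H+iK$ with $H=\cH(A)$ and $K=-i\cS(A)$ Hermitian. ``Smooth'' means $C^\infty$ in the underlying real variables.

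\begin{definition}
The matrix $A$ has \emph{type} $(p,q)$ if $K$ has exactly $p$ positive and $q$ negative eigenvalues. We always write $r=p+q$.
\end{definition}

Let $A$ have type $(p,q)$ with $r\ge1$. Then $K=VJV^*$, where $J=I_p\oplus(-I_q)$ and $V\in\C^{n\times r}$ has rank $r$. If $E_\lambda$ is the orthogonal projection onto $\ker(H-\lambda I)$ and $W_\lambda=V^*E_\lambda V\succeq0$, then
\begin{equation}\label{det}
\frac{f_A(z)}{f_H(z)}=\det(I-iJM(z)),\qquad M(z)=V^*(zI-H)^{-1}V=\sum_{\lambda\in\Lambda(H)}\frac{W_\lambda}{z-\lambda}.
\end{equation}
This function has a pole of order at most $\rank W_\lambda$ at $\lambda$. Since $\det(-iJ)=i^{q-p}$,
\begin{equation}\label{phase}
i^{p-q}\lim_{z\to\lambda}(z-\lambda)^r\frac{f_A(z)}{f_H(z)}=\det W_\lambda\ge0.
\end{equation}
Put $s_\lambda=\dim(\ker(H-\lambda I)\cap\ker K)$. The multiplicity of $\lambda$ in $H$ is $s_\lambda+\rank W_\lambda$, and $\lambda I_{s_\lambda}$ is an orthogonal direct summand of $A$.

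\begin{definition}
Let $f$ and $\pi$ be monic polynomials of degree $n$, where $\pi$ has only real zeros. Let $\lambda$ be a zero of $\pi$ of multiplicity $m$, and let $N$ be the number of zeros of $\pi$ larger than $\lambda$, counted with multiplicity. We call $\lambda$ \emph{admissible} for $(f,p,q)$ if one of the following holds:
\begin{itemize}
\item[(a)] $m\le r-1$;
\item[(b)] $m=r$, and $i^{p-q}(-1)^Nf(\lambda)$ is real and positive;
\item[(c)] $m=r$, and $\lambda$ is a simple zero of $f$;
\item[(d)] $m=r+1$, $f(\lambda)=0$, and $i^{p-q}(-1)^Nf'(\lambda)$ is real and positive.
\end{itemize}
\end{definition}

\begin{lemma}\label{nec}
If $A$ is nonderogatory of type $(p,q)$ and $r\ge1$, then every zero of $f_H$ is admissible for $(f_A,p,q)$.
\end{lemma}

\begin{proof}
Since $A$ is nonderogatory, either $s_\lambda=0$, or $s_\lambda=1$ and $\lambda$ is a simple zero of $f_A$. Suppose that $m\ge r$. If $\rank W_\lambda=r-1$, then $s_\lambda=1$ and (c) holds. Otherwise $\det W_\lambda>0$. The value of $f_H(z)/(z-\lambda)^m$ at $\lambda$ has sign $(-1)^N$, so \eqref{phase} gives (b) if $s_\lambda=0$ and (d) if $s_\lambda=1$.
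\end{proof}

We use the following form of the Helton--Vinnikov theorem.

\begin{theorem}[\cite{HV,LPR}]\label{hv}
Let $F(s,t,w)$ be a real form of degree $\rho$ with $F(1,0,0)=1$. If $s\mapsto F(s,t,w)$ has only real zeros for all real $t,w$, then $F=\det(sI+tB-wC)$ for some real symmetric $\rho\times\rho$ matrices $B$ and $C$.
\end{theorem}

The next lemma is essentially known from the argument shift method; compare Bolsinov \cite{Bo}. We include a proof.

\begin{lemma}\label{subm}
Let $B,C\in\C^{\rho\times\rho}$, and suppose that $xB+yC$ is nonderogatory for every nonzero $(x,y)\in\C^2$. Then the differential at $(B,C)$ of the map $(B,C)\mapsto\det(I-xB-yC)$ is onto the polynomials in $x,y$ of degree at most $\rho$ without constant term.
\end{lemma}

\begin{proof}
Write $(B+tC)^j=\sum_{l=0}^jt^lN_{jl}$ for $0\le j<\rho$. These $\rho$ powers span the kernel of the pencil $X\mapsto[B+tC,X]$. They are independent for every $t$, and so are their leading coefficients $C^j$. Hence they form a minimal basis \cite{Fo}: the right minimal indices of the pencil are $0,\dots,\rho-1$, and every polynomial null vector is a polynomial combination of the powers. The Kronecker form provides polynomial null vectors with $1+2+\dots+\rho$ independent coefficients in total. These coefficients lie in the span of the $N_{jl}$, so the $N_{jl}$ are linearly independent.

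By Newton's identities we may replace the determinant by the tuple of forms $\tr(xB+yC)^{j+1}$, $0\le j<\rho$. Their differentials in the direction $(X,Y)$ are
\[
(j+1)\sum_{l=0}^jx^{j-l}y^l\big(x\tr(N_{jl}X)+y\tr(N_{jl}Y)\big),
\]
and all the traces here can be prescribed independently.
\end{proof}

The following lemma supplies the two extreme eigenvalues of the Hermitian part.

\begin{lemma}\label{outer}
Let $h\ge1$, $e=2h-1$, $J_0=I_h\oplus(-I_h)$ and $g_0=z^{2e}$. On a neighborhood of $g_0$ in the monic complex polynomials of degree $2e$, there are smooth maps $g\mapsto a,b\in\R$ and $g\mapsto U_1,U_2\in\C^{e\times2h}$ such that
\begin{equation}\label{out}
\det(I-iJ_0M_g(z))=\frac{g(z)}{(z-a)^e(z-b)^e},\qquad M_g(z):=\frac{U_1^*U_1}{z-a}+\frac{U_2^*U_2}{z-b}.
\end{equation}
At $g=g_0$ we have $a=-1$, $b=1$, $\ker U_1\cap\ker U_2=0$ and $\rank(J_0-iM_{g_0}(0))=2h-1$.
\end{lemma}

\begin{proof}
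\emph{Step 1: a plane curve.} Put
\[
\Gamma=1-2xy-\tfrac14(x-y)^2,\qquad\Delta=(x-y)^2+4x^2y^2,\qquad F_0=(1-xy)\prod_l\big(\Gamma-l\varepsilon\sqrt\Delta\big),
\]
where $l$ takes the $h-1$ values $2-h,4-h,\dots,h-2$. By symmetry, $F_0$ is a real polynomial of degree at most $2h$. Let $F=F_0+\eta\Delta$, with $\eta=0$ if $h=1$. Since $\Gamma=(1-xy)^2-\Delta/4$, we have $F(0,0)=1$ and
\begin{equation}\label{cong}
F=(1-xy)^e\quad\text{wherever }\Delta=0.
\end{equation}
Homogenize with a variable $w$, and substitute $x=s+t$, $y=s-t$. For real $t,w$ with $t^2+w^2=1$, the homogenizations of $1-xy$, $\Gamma$ and $\Delta$ are
\[
1-s^2,\qquad\gamma:=1-2s^2,\qquad(1-\gamma)^2+4t^2\gamma.
\]
For $l\ne0$, the factor $\Gamma^2-l^2\varepsilon^2\Delta$ thus vanishes at two real values $\gamma=\pm l\varepsilon+O(\varepsilon^2)$, uniformly in $t$. Fix a small $\varepsilon>0$. The homogenization of $F_0$ then has $2h$ simple real zeros in $s$, namely $\pm1$ and $h-1$ zeros near each of $\pm1/\sqrt2$. For small real $\eta$, the homogenization $\widetilde F$ of $F$ still has $2h$ simple real zeros in $s$, of which $h$ are positive and $h$ are negative. At $(t,w)=(1,0)$ its extreme zeros are still $\pm1$, because the homogenization of $\Delta$ vanishes there.

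We can choose $\eta$ so that the complex projective curve $\widetilde F=0$ is nonsingular. This is clear for $h=1$, so let $h\ge2$. The points with $w=0$ are nonsingular, since the zeros on that line are simple. At a singular affine point with $\Delta\ne0$, the number $\eta$ is one of the finitely many critical values of $-F_0/\Delta$. By \eqref{cong}, the only affine points with $F=\Delta=0$ are $\pm(i,-i)$. There $\nabla\Delta\ne0$, so each excludes at most one value of $\eta$.

\emph{Step 2: matrices.} By Theorem \ref{hv}, $\widetilde F$ is a nonzero multiple of $\det(sI+tB-wC)$. By Step 1, $C$ has $h$ positive and $h$ negative eigenvalues, and the extreme eigenvalues of $B$ are $\pm1$ and are simple. We have $sI+tB=x\frac{I+B}2+y\frac{I-B}2$. A congruence taking $C$ to $J_0$ therefore gives
\begin{equation}\label{rep}
F(x,y)=\det(I-xJ_0W_1-yJ_0W_2),
\end{equation}
where $W_1,W_2\succeq0$ have rank $e$ and $W_1+W_2\succ0$. The matrix $wJ_0-xW_1-yW_2$ has nullity at most one for every nonzero $(w,x,y)\in\C^3$. Otherwise its adjugate, and hence the gradient of $\widetilde F$, would vanish.

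Thus Lemma \ref{subm} applies to $J_0W_1$ and $J_0W_2$. Hermitian pairs span all pairs over $\C$, and they give real polynomials in \eqref{rep}. Hence \eqref{rep} defines a submersion at $(W_1,W_2)$ from Hermitian pairs to real polynomials of degree at most $2h$ with constant term $1$. Take a smooth local right inverse through $(W_1,W_2)$. Restrict it to the affine space $\mathcal F$ of those polynomials that have no term $x^{2h}$ or $y^{2h}$. On $\mathcal F$ near $F$, the two Hermitian matrices are singular and retain $e$ positive eigenvalues. They can therefore be written smoothly as $U_1^*U_1$ and $U_2^*U_2$.

\emph{Step 3: the polynomial $g$.} For $G\in\mathcal F$ and real $a,b$, substitute $x=i/(z-a)$, $y=i/(z-b)$, and put
\[
g(z)=(z-a)^e(z-b)^eG(x,y).
\]
This is a monic polynomial of degree $2e$. At $(a,b)=(-1,1)$ we have $\Delta=0$ and $1-xy=z^2/(z^2-1)$. So $(-1,1,F)$ is mapped to $g_0$, by \eqref{cong}.

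We claim that $(a,b,G)\mapsto g$ is a submersion there. For $2\le\alpha\le e$, the monomials $x^\alpha$ and $x^\alpha y$ have poles of order $\alpha$ at $a$ and at most simple poles at $b$. Their leading coefficients at $a$ are $i^\alpha$ and $i^{\alpha+1}/(a-b)$, which are independent over $\R$. The same holds for $y^\alpha$ and $xy^\alpha$ at $b$. Together with $x$, $y$ and $xy$, these monomials give $4e-1$ variations of $g$ that are independent over $\R$. The real part of the coefficient of $z^{2e-1}$ in $g$ equals $-e(a+b)$ for every $G$. Varying $a$ therefore supplies the last direction.

A smooth local right inverse now gives \eqref{out}. Finally, $J_0-iM_{g_0}(0)=J_0-iW_1+iW_2$ is singular by \eqref{out}, and it has nullity at most one by Step 2.
\end{proof}

The last lemma supplies the remaining eigenvalues.

\begin{lemma}\label{inner}
Let $D\in\C^{r\times r}$ have rank $r-1$, and let $u$ be a unit vector with $Du=0$ and $u^*D\ne0$. Let $H_1$ be a real diagonal matrix of order $n'$ whose eigenvalues have multiplicity at most $r-1$. For $V\in\C^{n'\times r}$ put
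\[
\cP_V(z)=\begin{pmatrix}zI-H_1&V\\ iV^*&D\end{pmatrix}.
\]
For almost every $V$ in the space $\{V:Vu=0\}$, the following hold.
\begin{itemize}
\item[\rm(i)] The rows of $V$ that belong to any one eigenvalue of $H_1$ are independent.
\item[\rm(ii)] $\cP_V(z)$ has nullity exactly one for every $z\in\C$.
\item[\rm(iii)] The differential at $v=0$ of $v\mapsto\det\cP_{V+vu^*}(z)$ is a bijection from $\C^{n'}$ onto the polynomials of degree less than $n'$.
\end{itemize}
\end{lemma}

\begin{proof}
After a unitary change of basis, $u$ is the last unit vector,
\[
V=(V_0\ \ 0),\qquad D=\begin{pmatrix}D_0&0\\ c&0\end{pmatrix},\qquad c\ne0.
\]
Statement (i) is clear. The last column of $\cP_V(z)$ is zero. A dependence among the other columns is a nonzero solution $(\xi,\eta)\in\C^{n'}\times\C^{r-1}$ of
\[
V_0\eta=(H_1-zI)\xi,\qquad V_0^*\xi=iD_0\eta,\qquad c\eta=0.
\]
Here $\xi=0$ is impossible because $\rank D=r-1$, and $\eta=0$ is impossible when (i) holds. The pairs with $\xi\ne0$, $\eta\ne0$ and $c\eta=0$, taken up to a common factor, form a manifold of complex dimension $n'+r-3$, which is empty if $r=2$. Such a pair determines $z$ through
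\[
\xi^*(H_1-zI)\xi=\xi^*V_0\eta=(iD_0\eta)^*\eta.
\]
It then prescribes $V_0\eta$ and $\xi^*V_0$, and so confines $V_0$ to an affine subspace of complex codimension $n'+r-2$. The exceptional $V_0$ thus lie in a smooth image of a manifold of real dimension $2n'(r-1)-2$. This is a null set, which proves (ii).

The last column of $\cP_{V+vu^*}(z)$ is $\binom v0$. So the differential in (iii) is the determinant obtained by inserting this column in $\cP_V(z)$. Constant invertible operations on the last $r$ rows turn $\binom{D_0}{c}$ into $\binom{I}{0}$, and turn $iV^*$ into some $\binom Yy$ with $y$ a row. Put $B=H_1+V_0Y$. Eliminating the identity block shows that the differential is a nonzero constant times $y\adj(zI-B)v$. By (ii), $\binom{zI-B}{y}$ has full column rank for every $z$, so $\ker y$ contains no eigenvector of $B$. If $y\adj(zI-B)v\equiv0$, then $yB^jv=0$ for all $j\geq0$, and hence $v=0$. This proves (iii).
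\end{proof}

\section{Main results}

We begin with the improved inequality.

\begin{theorem}\label{bound}
Every $A\in\C^{n\times n}$ with $r=\rank\cS(A)\ge1$ satisfies \eqref{new}.
\end{theorem}

\begin{proof}
Up to unitary similarity, $A=A_0\oplus A_1$, where $A_0=\bigoplus_\lambda\lambda I_{s_\lambda}$ and $A_1$ has order $\sum_\lambda\rank W_\lambda$. Since $d(A)=d(A_1)$,
\[
|\Lambda(A)|+d(A)\le|\Lambda(A_0)|+|\Lambda(A_1)|+d(A_1)\le|\Lambda(H)\cap\Lambda(A)|+\sum_{\lambda\in\Lambda(H)}\rank W_\lambda.
\]
Suppose that $\rank W_\lambda=r$. Then the limit in \eqref{phase} is nonzero. The function $f_A/f_H$ is $\psi_A$ times a real rational function, and $\psi_A(\lambda)\ne0$. Hence $i^{p-q}\psi_A(\lambda)$ is real, that is, $\lambda\in Z_r(A)$. For every other $\lambda$ we have $\rank W_\lambda\le r-1$.
\end{proof}

The next theorem is a converse to Lemma \ref{nec}. The choice $e=1$ is always allowed when $n\ge r$.

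\begin{theorem}\label{inverse}
Let $p,q\ge1$, and let $e$ be odd with $1\le e<2\min\{p,q\}$. Let $A$ be nonderogatory of order $n\ge r+e-1$. Let $P=\prod_j(z-\lambda_j)^{m_j}$ have degree $n-2e$, where the $\lambda_j$ are real and distinct. Consider the polynomials
\[
\pi=(z-\lambda_-)^e(z-\lambda_+)^eP,
\]
where $\lambda_-<\lambda_+$ are real and all $\lambda_j$ lie strictly between them. The following are equivalent.
\begin{itemize}
\item[\rm(1)] For some $\lambda_\pm$, there is a matrix $A'$ of type $(p,q)$, similar to $A$, with $f_{\cH(A')}=\pi$.
\item[\rm(2)] Every $\lambda_j$, as a zero of $\pi$, is admissible for $(f_A,p,q)$.
\end{itemize}
Condition {\rm(2)} does not depend on $\lambda_\pm$.
\end{theorem}

\begin{proof}
Lemma \ref{nec} shows that (1) implies (2). Assume (2) and write $f=f_A$. It suffices to construct a nonderogatory $A'$ with characteristic polynomial $f$ that has the required type and Hermitian part.

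\emph{Step 1: reduction.} For each $\lambda_j$ that satisfies (c) or (d), divide both $f$ and $P$ by $z-\lambda_j$. The quotient $f/\pi$ does not change. Hence (a) and (b) are preserved, (c) becomes (a), and (d) becomes (b). If any division takes place, the new degree of $f$ is at least $2e+r-1$, so the hypothesis on $n$ is preserved. Adding the removed simple eigenvalues as a diagonal direct summand turns a solution of the new problem into a solution of the old one. We may therefore assume that only (a) and (b) occur.

\emph{Step 2: the family of matrices.} Let $e=2h-1$, and let $J=J_0\oplus I_{p-h}\oplus(-I_{q-h})$. Take the maps of Lemma \ref{outer} and pad $U_1,U_2$ with $r-2h$ zero columns. Then \eqref{out} holds with $J$ in place of $J_0$. The matrix
\[
D=J-iM_{g_0}(0)
\]
has rank $r-1$, and its kernel is spanned by a unit vector $u\in\C^{2h}\oplus0$. We have $u^*D\ne0$, because $D+D^*=2J$ is invertible.

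Let $T=\{j:m_j=r\}$, $m_j'=\min\{m_j,r-1\}$, $n'=\sum_jm_j'$ and $H_1=\bigoplus_j\lambda_jI_{m_j'}$. If $T$ is empty, then $n'=n-2e\ge r-2h$. Otherwise $n'\ge r-1$. In both cases almost every $V$ with $Vu=0$ is injective on $0\oplus\C^{r-2h}$. Fix such a $V$ that also satisfies Lemma \ref{inner}.

Our parameters are $v\in\C^{n'}$ near $0$, $g$ near $g_0$, and a small real number $\delta$. Let $V_j$ be the block of rows of $V+vu^*$ that belongs to $\lambda_j$, and put
\[
W_j=V_j^*V_j+\theta_juu^*.
\]
Here $\theta_j=0$ for $j\notin T$, and the numbers $\theta_j$ for $j\in T$ are defined below. For $\delta>0$ and $\theta_j\ge0$, let $\widehat V\in\C^{n\times r}$ consist of the following rows, and let $\widehat H$ be diagonal with the corresponding entries:
\[
\begin{array}{c|cccc}
\text{rows of }\widehat V&\delta^{-1/2}U_1&\delta^{-1/2}U_2&V+vu^*&\theta_j^{1/2}u^*\ \ (j\in T)\\ \hline
\text{block of }\widehat H&(a/\delta)I_e&(b/\delta)I_e&H_1&\lambda_j
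\end{array}
\]
Set $A'=\widehat H+i\widehat VJ\widehat V^*$. Then $f_{\widehat H}=\pi$ with $\lambda_-=a/\delta$ and $\lambda_+=b/\delta$. By \eqref{det}, $f_{A'}=f$ if and only if the two functions
\[
R(z)=\det\Big(I-iJM_g(\delta z)-iJ\sum_j\frac{W_j}{z-\lambda_j}\Big),\qquad
R_0(z)=\frac{\delta^{2e}f(z)}{P(z)(\delta z-a)^e(\delta z-b)^e}
\]
coincide. These formulas also make sense for $\delta\le0$.

For $j\in T$ the matrix $V_j$ has $r-1$ rows, so
\[
\det W_j=\theta_j\omega_j(v),\qquad\omega_j(v)=u^*\adj(V_j^*V_j)u.
\]
By Lemma \ref{inner}(i), $\omega_j(0)>0$. Define
\[
\theta_j=\omega_j(v)^{-1}\,i^{p-q}\lim_{z\to\lambda_j}(z-\lambda_j)^rR_0(z).
\]
By (b), $\theta_j$ is $\delta^{2e}$ times a positive smooth function of $(v,g,\delta)$. By the computation in \eqref{phase}, the terms of order $r$ at $\lambda_j$ cancel in $R-R_0$. Thus, for small $\delta>0$, the function $R-R_0$ vanishes at infinity, has poles of order at most $m_j'$ at the $\lambda_j$ and at most $e$ at $a/\delta$ and $b/\delta$, and has no other poles.

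\emph{Step 3: removing the poles.} Let $\Phi_1(v,g,\delta)\in\C^{n'}$ list the coefficients of the principal parts of $R-R_0$ at the $\lambda_j$. These are integrals over fixed small circles, so $\Phi_1$ is smooth near $(0,g_0,0)$. At $\delta=0$ and $g=g_0$ we have $R_0=0$, $\theta_j=0$ and
\[
R(z)=\det J\cdot\frac{\det\cP_{V+vu^*}(z)}{\det(zI-H_1)}.
\]
By Lemma \ref{inner}, $\Phi_1(0,g_0,0)=0$ and $\partial_v\Phi_1(0,g_0,0)$ is invertible.

For the other two poles put $\zeta=\delta z$. Then
\begin{align*}
R(\zeta/\delta)&=\det\Big(I-iJM_g(\zeta)-i\delta J\sum_j\frac{W_j}{\zeta-\delta\lambda_j}\Big),\\
R_0(\zeta/\delta)&=\frac{\delta^nf(\zeta/\delta)}{(\zeta-a)^e(\zeta-b)^e\prod_j(\zeta-\delta\lambda_j)^{m_j}}.
\end{align*}
For $\zeta$ near $\pm1$, the function $(\zeta-a)^e(\zeta-b)^e(R-R_0)(\zeta/\delta)$ is holomorphic in $\zeta$ and extends smoothly through $\delta=0$. At $\delta=0$ it equals $g(\zeta)-\zeta^{2e}$, by \eqref{out}. Let $\Phi_2(v,g,\delta)\in\C^{2e}$ list its Taylor coefficients of order less than $e$ at $a$ and at $b$. Then $\Phi_2(v,g_0,0)=0$ for all $v$, and $\partial_g\Phi_2(0,g_0,0)$ is invertible by the uniqueness of Hermite interpolation.

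The Jacobian of $(\Phi_1,\Phi_2)$ with respect to $(v,g)$ is therefore block triangular and invertible at $(0,g_0,0)$. By the implicit function theorem, for every small $\delta>0$ there is a solution of $\Phi_1=\Phi_2=0$, and $(v,g)\to(0,g_0)$ as $\delta\to0$. For this solution $R-R_0$ has no poles, so it is zero. Hence $f_{A'}=f$.

\emph{Step 4: the type and the Jordan form.} At $g=g_0$, the common kernel of $U_1$ and $U_2$ is $0\oplus\C^{r-2h}$, and $V$ is injective on it. So $\widehat V$ has rank $r$ for small $\delta$, and $A'$ has type $(p,q)$.

Let $z_0$ be a zero of $f$. By (b), $z_0\ne\lambda_j$ for $j\in T$. The matrix $z_0I-A'$ is the Schur complement of $J$ in
\[
\begin{pmatrix}z_0I-\widehat H&\widehat V\\ i\widehat V^*&J\end{pmatrix}.
\]
If we eliminate instead the coordinates outside $H_1$ in the first block, we obtain
\[
\begin{pmatrix}z_0I-H_1&V+vu^*\\ i(V+vu^*)^*&J-iM_g(\delta z_0)-i\sum_{j\in T}\dfrac{\theta_juu^*}{z_0-\lambda_j}\end{pmatrix}.
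\]
This matrix has the same nullity as $z_0I-A'$, and it tends to $\cP_V(z_0)$ as $\delta\to0$. By Lemma \ref{inner}(ii), its nullity is at most one for small $\delta$. As $f$ has finitely many zeros, $A'$ is nonderogatory for small $\delta$.
\end{proof}

We can now determine the worst case exactly.

\begin{theorem}\label{worst}
Let $r\ge2$ and $n\ge2r-2$. Then \eqref{max} holds. The maximum is attained by any matrix with $f_A=z^n+i$ if $r$ is even, and by the nilpotent Jordan block if $r$ is odd.
\end{theorem}

\begin{proof}
Take $q=\lfloor r/2\rfloor$, $p=r-q$ and $e=2q-1$. Thus $e=r-1$ for even $r$ and $e=r-2$ for odd $r$. Apply Theorem \ref{inverse} to a polynomial $P$ with $\lceil(n-2e)/(r-1)\rceil$ distinct zeros, all of multiplicity at most $r-1$. For every nonderogatory $A$ this gives
\[
\kappa_r(A)\le2+\Big\lceil\frac{n-2e}{r-1}\Big\rceil,
\]
which is the right side of \eqref{max}.

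Let $r$ be even and $f_A=z^n+i$. Then $A$ is nonderogatory, it has no real eigenvalue, and $Z_r(A)$ is empty. By \eqref{new}, $n\le(r-1)\kappa_r(A)$.

Let $r$ be odd, and let $A$ be similar to the nilpotent Jordan block and of any type $(p,q)$ with $p+q=r$. By Lemma \ref{nec}, all eigenvalues of $H$ have multiplicity at most $r-1$. Also $s_\lambda=0$ for all $\lambda$. The matrix $H$ has trace zero and is nonzero, so its largest eigenvalue $\lambda$ is positive and its smallest is negative. Suppose that $\lambda$ has multiplicity $r-1$, so that $\rank W_\lambda=r-1$.

For real $x>\lambda$ the matrix $M(x)$ is positive definite. So the eigenvalues $\mu_l(x)$ of $JM(x)$ are real, with $p$ positive and $q$ negative. By \eqref{det},
\[
\prod_l(1-i\mu_l(x))=x^n/f_H(x)>0.
\]
The continuous function $\sum_l\arctan\mu_l(x)$ therefore takes values in $2\pi\mathbb Z$. It tends to $0$ at infinity, so it vanishes identically. Equivalently,
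\begin{equation}\label{arct}
\sum_l\arctan\frac1{\mu_l(x)}=(p-q)\frac\pi2\qquad(x>\lambda).
\end{equation}
As $x$ decreases to $\lambda$, the matrix $M(x)^{-1}$ decreases to a limit $L\succeq0$. Since $M(x)\succeq W_\lambda/(x-\lambda)$, we have $\rank L\le1$. The numbers $1/\mu_l(x)$ are the eigenvalues of $M(x)^{-1}J$, so the left side of \eqref{arct} tends to $\arctan\tr(LJ)$. This has modulus less than $\pi/2$, which is impossible because $p-q$ is odd.

Hence the largest eigenvalue of $H$ has multiplicity at most $r-2$. The same holds for the smallest, by considering $-A$. We conclude that $n\le(r-1)k-2$.
\end{proof}

\section{Applications}

Theorem \ref{inverse} also gives the optimal $k$ for each individual nonderogatory class and each indefinite type, up to an additive constant two.

\begin{corollary}\label{two}
Let $p,q\ge1$, and let $A$ be nonderogatory of order $n\ge r$. Let $k_0$ be the least number of distinct zeros of a monic real-rooted polynomial of degree $n$ whose zeros are all admissible for $(f_A,p,q)$. Then the minimum of $|\Lambda(\cH(A'))|$ over the matrices $A'$ of type $(p,q)$ similar to $A$ lies between $k_0$ and $k_0+2$.
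\end{corollary}

\begin{proof}
The lower bound is Lemma \ref{nec}. For the upper bound, take a polynomial that attains $k_0$. Remove one copy of its largest zero and one copy of its smallest zero, and call the result $P$. In Theorem \ref{inverse} with $e=1$, the zeros whose multiplicity has dropped satisfy (a) or (c). For the other zeros, $m$ and $N$ are unchanged. Hence the theorem applies.
\end{proof}

\begin{remark}
Each of the coefficients $r+1$, $r$ and $r-1$ is the correct one for some classes. Let $n\ge r\ge2$, and let $A$ be nonderogatory. Then $\lceil n/c\rceil\le\kappa_r(A)\le\lceil n/c\rceil+2$, where $c$ is as follows:
\[
\begin{array}{l|cc}
&r\text{ even}&r\text{ odd}\\ \hline
f_A\text{ has }n\text{ distinct real zeros}&r+1&r\\
f_A\text{ is real and has no real zero}&r&r-1\\
f_A=z^n&r&r-1
\end{array}
\]
Indeed, Lemma \ref{nec} bounds all multiplicities by $c$. For the upper bound, use Corollary \ref{two} with $q=\lfloor r/2\rfloor$ and a polynomial whose zeros have multiplicity $c$, except that the smallest may have lower multiplicity. Place the zeros at the largest eigenvalues of $A$ in the first row, and at arbitrary positive points in the other rows.
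\end{remark}

For a random matrix the correction terms in \eqref{new} are negligible, whatever the parity of $r$.

\begin{corollary}\label{gauss}
Let $n\ge r\ge2$, and let $G\in\C^{n\times n}$ have independent standard complex Gaussian entries. Almost surely,
\[
\frac{n-|Z_r(G)|}{r-1}\le\kappa_r(G)\le\Big\lceil\frac n{r-1}\Big\rceil+2.
\]
Moreover, $\E|Z_r(G)|=O(\sqrt{n\log n})$, with an absolute implied constant.
\end{corollary}

\begin{proof}
Almost surely, $G$ has $n$ distinct nonreal eigenvalues. The two inequalities then follow from \eqref{new} and Corollary \ref{two}. The set $Z_r(G)$ consists of the real zeros of the real polynomial $Q$ defined on $\R$ by $Q(x)=\operatorname{Im}(i^rf_G(x))$. Put
\[
U(z)=\frac12\int_0^n\log\max\{s,|z|^2\}\,ds=\frac12\sum_{j=1}^n\log\max\{j,|z|^2\}+O(\log n).
\]
Then $U(z)=n\log|z|$ for $|z|\ge\sqrt n$, and $U(z)-|z|^2/2$ is superharmonic.

Expansion in principal minors gives $\E|f_G(z)|^2=\sum_{j=0}^n\frac{n!}{j!}|z|^{2j}$. Since $2|Q(z)|\le|f_G(z)|+|f_G(\bar z)|$, it follows that
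\begin{equation}\label{up}
\E\log|Q(z)|\le U(z)+O(\log n)\qquad(z\in\C).
\end{equation}
Let $G'$ be the leading principal submatrix of order $n-1$, and let $x$ be real. Given all entries of $G$ except the last diagonal one, $Q(x)$ is a real Gaussian variable of variance $|f_{G'}(x)|^2/2$. So $\E\log|Q(x)|\ge\E\log|f_{G'}(x)|-O(1)$. By Kostlan's theorem \cite{Ko}, the squared moduli of the eigenvalues of $G'$ are distributed, as a set, like independent Gamma variables $\gamma_1,\dots,\gamma_{n-1}$ of shapes $1,\dots,n-1$. Rotation invariance and Jensen's formula give
\[
\E\log|f_{G'}(x)|=\frac12\sum_{j=1}^{n-1}\E\log\max\{\gamma_j,x^2\}.
\]
Since $\E\log\gamma_j\ge\log j-1/j$, we obtain
\begin{equation}\label{low}
\E\log|Q(x)|\ge U(x)-O(\log n)\qquad(|x|\le2\sqrt n).
\end{equation}

Let $\rho=\sqrt{\log n}$. The mean of $U$ on the circle $|z-x|=2\rho$ is at most $U(x)+2\rho^2$. By \eqref{up}, \eqref{low} and Jensen's formula, $Q$ has on average $O(\log n)$ zeros within distance $\rho$ of $x$. Covering $[-2\sqrt n,2\sqrt n]$ by such discs gives $O(\sqrt{n\log n})$ zeros on average.

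It remains to count the large zeros. If $r$ is odd, $Q$ has degree $n$ and leading coefficient $\pm1$. If $r$ is even, it has degree $n-1$ and leading coefficient $\pm\operatorname{Im}\tr G$. Jensen's formula on $|z|=\sqrt n$ and \eqref{up} therefore give $\E\sum_{Q(w)=0}\log^+(|w|/\sqrt n)=O(\log n)$. So on average only $O(\log n)$ zeros have modulus greater than $2\sqrt n$.
\end{proof}

\begin{remark}
Replacing $A$ by $iA$ gives the corresponding results for the other half of \cite[Corollary 4.4]{Xu}. Theorem \ref{bound} holds for all non-Hermitian matrices, but our constructions concern only nonderogatory classes, which maximize $|\Lambda(A)|+d(A)$ for a given characteristic polynomial. We have not determined $\kappa_r$ for derogatory classes. The assumption $p,q\ge1$ in Theorem \ref{inverse} cannot be dropped, since a semidefinite $K$ confines the spectrum of $A$ to a half-plane.
\end{remark}

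\end{document}
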